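\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}

\def\uno{\mathbbm 1}
\def\vol{\mathrm{vol}}
\def\tr{\mathrm{tr}\,}
\def\bar{\overline}
\def\fro{\mathrm{F}}
\def\EE{\mathbb E}
\def\RR{\mathbb R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A sharp threshold for the modularity based spectral detection of small communities and anti-communities in a background}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Communities and anti-communities can be sought together by applying $k$-means to the dominant eigenvectors of a modularity matrix, with one extra group for the background. We describe the global $k$-means optimum in degree corrected stochastic block models with arbitrary connectivity, a background of linear size and a possibly growing number of small modules of comparable sizes. The degrees are comparable and lie between $\log^2 n$ and $n$ in order of magnitude, and signal and noise have the same order. If the dominant eigenvectors separate the blocks, the optimum consists of exact unions of modules and of large pieces of the background, whose number is governed by a Gaussian quantization problem. For modules in a neutral background with equal expected degrees $D$, exact recovery sets in at $Dq^2=1+2/\pi$, where $q$ is the normalized modularity of the weakest module, whatever the number and the signs of the modules. For $Dq^2$ between $1$ and $1+2/\pi$ the eigenvectors determine every module, yet the method misplaces a positive fraction of all nodes.
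\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the accuracy of a spectral method that looks for communities and anti-communities at the same time. These two kinds of node sets, jointly called modules, are recognized by a large positive and a large negative modularity \cite{NG,Newman}. Fasino and Tudisco \cite{FT} proposed to take the $k$ eigenvectors of a modularity matrix whose eigenvalues have largest modulus, and to divide the nodes into $k+1$ groups by $k$-means. The extra group is meant to collect the background from which the modules emerge. They justified the use of these eigenvectors when the matrix is close to a block diagonal one in Frobenius norm, computed them for the average matrix of a stochastic block model, and indicated the degree corrected model as a next step. A graph with $o(n^2)$ random edges is typically far from its average in that norm. So it remained open when the method finds the modules, and what it finds otherwise.

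Guarantees for spectral clustering in block models usually ask that the signal exceed the noise by a large constant or a diverging factor \cite{LR,Vu,MZ}. Sharp results are available when that factor diverges \cite{AFWZ,Zhang,Zhou}. When signal and noise are comparable, the main known fact is a phase transition: an informative eigenvalue leaves the bulk of the spectrum once a signal-to-noise ratio exceeds $1$ \cite{CDF,BN,NN}. For equal degrees this is the Kesten--Stigum bound, down to which other algorithms achieve weak recovery \cite{CMSW,DM}. It is also well known that $k$-means tends to split large clusters \cite{XWC}. We are not aware of an earlier result that locates the resulting transition, or describes the partition on both sides of it.

In this work we give such a description. We consider degree corrected block models on $n$ nodes, with comparable degrees of mean $D$, where $\log^2n\ll D\ll n$. The background has linear size, and the modules have sizes of order $s$, where $n/D\ll s\ll n/\log n$. Their number may grow and the connectivity is arbitrary, provided that the signal is of the order of the noise and that the outlying eigenvalues stay away from the bulk and separate the blocks. Our results concern global minimizers of the $k$-means cost.

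Theorem \ref{thm:main} shows that every minimizer consists of exact unions of modules and of pieces of the background of linear size. The number of pieces is decided by a competition between two explicit problems: the clustering of the noiseless block centres and the quantization of a mixture of Gaussian measures. This yields the exact recovery threshold for arbitrary connectivity (Corollary \ref{cor:threshold}). For modules in a neutral background with equal expected degrees, the threshold is
$$
   D\,\min_a q_a^2 = 1+\frac2\pi ,
$$
where $q_a$ is the normalized modularity of the $a$-th module. Thus, for given modularities, the method needs about $64\%$ more edges than the eigenvectors do. When the threshold is crossed, the number of misplaced nodes jumps from a positive fraction of $n$ to zero. Close to the value $1$, a fixed number of equally strong modules are all lost, even if a fixed number of spare groups is allowed (Corollary \ref{cor:lost}).

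Several tools are borrowed. Section \ref{sec:eigenvalues} adapts the usual derivation of outliers from an isotropic law \cite{BN,KY}; see \cite{Huang} for perturbations of growing rank. The removal of one node in Section \ref{sec:eigenspaces} follows the leave-one-out idea of \cite{AFWZ}, and Lemma \ref{lem:cost} is close to the analysis of relaxed $k$-means in \cite{GV}. Gaussian fluctuations of modularity eigenvectors were predicted in \cite{NN}. The number $2/\pi$ is the fraction of a Gaussian variance retained by the best grouping into two classes \cite{Cox}.

\subsection{Notations and preliminaries}

Graphs are undirected, with vertex set $V=\{1,\dots,n\}$, adjacency matrix $A=(a_{uv})$ and degree vector $d=A\uno$. Given positive vertex weights $\mu$, we put $W=\mathrm{Diag}(\mu(1),\dots,\mu(n))$ and $\mu(C)=\sum_{u\in C}\mu(u)$. The measure vector of $C\subseteq V$ is $\chi_C=W^{1/2}\uno_C/\mu(C)^{1/2}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_u$ for coordinate vectors, $F_u$ for the $u$-th row of a matrix $F$, and $F_T$ for its rows with indices in $T$. Eigenvalues are listed by nonincreasing modulus.

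We write $a\ll b$ for $a/b\to0$. For a random matrix, $F=o(a)$ means that for all $\epsilon,c>0$ the event $\|F\|>\epsilon a$ has probability at most $n^{-c}$ when $n$ is large. Similarly, $F=O(a)$ means this for some fixed $\epsilon$. Such estimates will be uniform in the nodes and sets involved, so polynomially many of them can be combined.

Let $\tau_j$ be the moments of the semicircle law on $[-2,2]$, and let $m(z)=\sum_{j\ge0}\tau_jz^{-j-1}$ for $|z|>2$. For real $|\theta|>1$,
\begin{equation}\label{eq:m}
   m(\theta+1/\theta)=1/\theta,\qquad -m'(\theta+1/\theta)=1/(\theta^2-1).
\end{equation}
We use three known inequalities, in which $c_0$ is a universal constant.

\begin{theorem}[{\cite[\S4]{LHY}}]\label{thm:norm}
Let $H$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centred and bounded by $b$. Let $\sigma^2=\max_u\sum_v\EE H_{uv}^2$. For $0<\epsilon\le1$ and $t>0$, the probability that $\|H\|\ge2(1+\epsilon)\sigma+t$ is at most $n\exp(-\epsilon t^2/(c_0b^2))$.
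\end{theorem}

\begin{theorem}[\cite{Tal}]\label{thm:convex}
A convex $1$-Lipschitz function of independent real variables bounded by $b$ differs from its median by more than $t$ with probability at most $4\exp(-t^2/(c_0b^2))$.
\end{theorem}

\begin{theorem}[\cite{KR}]\label{thm:sum}
Let $y$ be a sum of independent centred random vectors of norm at most $b$, and let $\sigma^2$ be the norm of its covariance matrix. Then $\|y\|\le2\EE\|y\|+c_0(\sigma\sqrt t+bt)$ with probability at least $1-e^{-t}$.
\end{theorem}

We also need a form of the Davis--Kahan theorem \cite{SS}.

\begin{lemma}\label{lem:DK}
Let $N$ be symmetric with $|\lambda_{r+1}(N)|\le2+\epsilon/2$, and let $U_N,\Lambda_N$ contain its first $r$ orthonormal eigenvectors and eigenvalues. Let $\Lambda$ be diagonal of order $r$, with entries of modulus at least $2+\epsilon$. For $Y\in\RR^{n\times r}$ put $R=NY-Y\Lambda$ and $X=U_N^TY$. Then $\|Y-U_NX\|\le2\|R\|/\epsilon$. If moreover $\epsilon$ is fixed, $R=o(1)$ and $Y^TY=I+o(1)$, then $X$ is within $o(1)$ of an orthogonal matrix, $\Lambda_NX=X\Lambda+o(1)$ and $m(\Lambda_N)X=Xm(\Lambda)+o(1)$.
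\end{lemma}

\begin{proof}
The matrix $Y'=Y-U_NX$ satisfies $Y'=(NY'-R')\Lambda^{-1}$ with $\|R'\|\le\|R\|$, and $\|NY'\|\le(2+\epsilon/2)\|Y'\|$. This gives the first claim, and then $X^TX=I+o(1)$. Next, $\Lambda_NX-X\Lambda=U_N^TR$. The last claim follows term by term from the series of $m$.
\end{proof}

\section{Communities and anti-communities in a background}

The Newman--Girvan modularity of a set $C$ and its normalized version \cite{NG,Bolla} are
$$
   Q(C)=\uno_C^T\widehat M\uno_C,\qquad q(C)=Q(C)/\vol(C),\qquad \widehat M=A-dd^T\!/\vol(V),
$$
where $\vol(C)=\uno_C^Td$. Communities have $q(C)>0$ and anti-communities have $q(C)<0$.

We draw the graph from a degree corrected stochastic block model \cite{KN}. The nodes are divided into a background $C_0$ and modules $C_1,\dots,C_k$. We put $\mathcal C=\{C_0,\dots,C_k\}$ and let $[u]$ be the index of the block containing $u$. The entries $a_{uv}\in\{0,1\}$, $u\le v$, are independent with means
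$$
   p_{uv}=\frac Dn\,w_uw_vB_{[u][v]},\qquad\text{where}\quad \sum_vw_v=\sum_vw_vB_{[u][v]}=n\quad\text{for all }u .
$$
Here $B$ is symmetric, and loops are allowed as in \cite{FT}. The two constraints only fix the parametrization, so that $u$ has expected degree $Dw_u$.

We treat both vertex weights considered in \cite{FT}. Up to an immaterial factor they are $\mu(u)=d_u/D$, and $\mu\equiv1$. In the second case we assume $w\equiv1$, which is the ordinary block model with equal expected degrees. With $\Omega=\mathrm{Diag}(w_1,\dots,w_n)$, the scaled modularity matrix and its average version are
$$
   M=D^{-1/2}W^{-1/2}\widehat MW^{-1/2},\qquad \bar M_{uv}=\sqrt{Dw_uw_v}\,(B_{[u][v]}-1)/n .
$$
Let $w(C)=\sum_{u\in C}w_u$ and $\bar\chi_C=\Omega^{1/2}\uno_C/w(C)^{1/2}$. Let $\bar P$ be the orthogonal projector onto $\mathcal X=\mathrm{span}\{\bar\chi_{C_0},\dots,\bar\chi_{C_k}\}$, and put $\xi=\bar\chi_V$ and $J=I-\xi\xi^T$. Then $\bar M=\bar P\,\bar M\,\bar P$ and $\bar M\xi=0$, so $\bar M$ has rank at most $k$. Denote its eigenvalues by $\theta_i$.

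All parameters may depend on $n$. Throughout, we assume the following for a fixed constant $K$.
\begin{itemize}
\item[(A1)] $1/K\le w_u\le K$ for all $u$, and $\log^2n\ll D\ll n$.
\item[(A2)] $|C_0|\ge n/K$ and $s/K\le|C_a|\le Ks$ for $a\ge1$, where $n/D\ll s\ll n/\log n$.
\item[(A3)] For some $r\ge1$ we have $K\ge|\theta_1|\ge|\theta_r|\ge1+1/K$ and $|\theta_{r+1}|\le1$.
\end{itemize}
In particular, $r\le k=O(n/s)\ll D$. Let $\Theta=\mathrm{Diag}(\theta_1,\dots,\theta_r)$, let $\Phi\in\RR^{n\times r}$ contain corresponding orthonormal eigenvectors, and define
$$
   \Sigma=\Phi(I-\Theta^{-2})\Phi^T .
$$

\begin{example}[Neutral background]\label{ex:neutral}
Let $\pi_a=w(C_a)/n$, and suppose that $\pi_1+\dots+\pi_k\to0$. Given numbers $q_a=O(D^{-1/2})$, put
$$
   \bar M=\sqrt D\,J\Big(\sum_{a=1}^kq_a\bar\chi_{C_a}\bar\chi_{C_a}^T\Big)J .
$$
Then $B_{aa}=1+q_a/\pi_a+o(1)$ for $a\ge1$, and all other entries of $B$ are $1+o(1)$. The $p_{uv}$ are probabilities if $q_a\ge-\pi_a/2$ and $s\gg\sqrt D$. Since $\bar M$ is within $o(1)$ of $\sqrt D\sum_aq_a\bar\chi_{C_a}\bar\chi_{C_a}^T$, its nontrivial eigenvalues are $\sqrt Dq_a+o(1)$, and $C_a$ has normalized modularity $q_a+o(D^{-1/2})$ in the average graph. For instance, $D=n^{1/2}$, $s=n^{4/5}$ and $k\le n^{1/10}$ allow every choice of signs.
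\end{example}

\section{Modularity-based detection and two clustering problems}

Let $U\in\RR^{n\times r}$ and $\Lambda$ contain the first $r$ orthonormal eigenvectors and eigenvalues of $M$, and let $\Pi=UU^T$. Theorem \ref{thm:eigenvalues} shows that these are exactly the eigenvalues that stand out from the bulk. The method represents node $u$ by $x_u=U_u/\sqrt{\mu(u)}$ and minimizes the weighted $k$-means cost
$$
   \mathcal E(\mathcal S)=\sum_{S\in\mathcal S}\min_c\sum_{u\in S}\mu(u)\|x_u-c\|^2=r-\tr\Pi Z,\qquad Z=\sum_{S\in\mathcal S}\chi_S\chi_S^T,
$$
over partitions $\mathcal S$ of $V$ into $k+1+\ell$ nonempty groups. Here $\ell\ge0$ is a fixed number of spare groups. The algorithm of \cite{FT} is the case $r=k$, $\ell=0$, and its experiments use $\mu\equiv1$.

We shall compare this problem with two deterministic ones. In the first, node $u$ has weight $w_u$ and sits at
$$
   z_u=w_u^{-1/2}\Phi_u(I-\Theta^{-2})^{1/2}.
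$$
This point has norm $O(s^{-1/2})$ and depends only on the block $a=[u]$, so we also call it $z_{(a)}$. Let $\mathcal L(\mathcal S)$ be the $k$-means cost for these data. The \emph{loss} $L_j$ is its minimum over partitions into $k+1-j$ groups, $0\le j\le k$. Assigning each point to a nearest centre shows that the minimum is attained by unions of blocks. Hence $L_0=0$ and
$$
   L_1=\min_{a\ne b}\frac{w(C_a)w(C_b)}{w(C_a)+w(C_b)}\,\|z_{(a)}-z_{(b)}\|^2 .
$$
We say that the dominant eigenvectors separate the blocks if $L_1$ is bounded away from zero.

The second problem describes the noise in the background. On $\RR^r$ consider the centred measure
$$
   \gamma=\frac1n\sum_{u\in C_0}w_u\,\mathcal N(0,w_u^{-1}\Theta^{-2}).
$$
The \emph{gain} $G_j$ is the decrease of its $k$-means cost when one centre is replaced by $j+1$ centres:
\begin{equation}\label{eq:G}
   G_j=\sup_{c_0,\dots,c_j}\int\max_i\big(2\langle x,c_i\rangle-\|c_i\|^2\big)\,d\gamma
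   =\sup_{A_0,\dots,A_j}\sum_{i=0}^j\frac{\|\int_{A_i}x\,d\gamma\|^2}{\gamma(A_i)} .
\end{equation}
The last supremum is over measurable partitions of $\RR^r$. Let $\kappa$ be the gain $G_1$ of the one-dimensional measure $n^{-1}\sum_{u\in C_0}w_u\mathcal N(0,1/w_u)$, and put $\beta=|C_0|/n$.

A centre that is withdrawn from the modules can be spent on the background. We shall prove that the method makes this exchange exactly as often as it is profitable.

\begin{lemma}\label{lem:LG}
\begin{itemize}
\item[(i)] $L_j\ge jL_1$ and $L_{j+1}\ge L_j+L_1/2$.
\item[(ii)] $G_j\le jG_1$ and $G_j\le2\log(j+1)$. Moreover, $G_{j+1}-G_j$ is at least a positive constant depending only on $j$ and $K$.
\item[(iii)] $G_1=\kappa/\theta_r^2$ and $\kappa\le2\beta/\pi$, with equality if $w$ is constant on $C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A group $S$ made of $t$ blocks costs
$$
   \frac1{w(S)}\sum_{a<b}w(C_a)w(C_b)\|z_{(a)}-z_{(b)}\|^2\ge\frac{L_1}{w(S)}\sum_{a<b}\big(w(C_a)+w(C_b)\big)=(t-1)L_1 ,
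$$
the sums being over its blocks. Two blocks that share a centre cost at least $L_1$ together, so giving one of them its own centre saves at least $L_1/2$.

(ii) Apply the definition of $G_1$ to $A_i$ and its complement. The $i$-th term in \eqref{eq:G} is then at most $G_1(1-\gamma(A_i)/\gamma(\RR^r))$, and these bounds add up to $jG_1$.

By scaling, each measure $w_u\mathcal N(0,w_u^{-1}\Theta^{-2})$ has the same gains as $\mathcal N(0,\Theta^{-2})$. Hence $G_j$ is at most $\beta$ times the gain of the latter, with equality if $w$ is constant on $C_0$. For that law, Jensen's inequality for exponential moments shows that the mean of a cell of probability $p$ has squared norm at most $2\log(1/p)$. The entropy of $j+1$ cells is at most $\log(j+1)$, which gives the second bound.

Finally, the first coordinate has a bounded density under $\gamma$, and the heaviest cell has mass at least $K^{-2}/(j+1)$. Splitting that cell at the median of this coordinate gains a positive constant.

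(iii) Write $\|\int_Ax\,d\gamma\|$ as a maximum over unit directions $\alpha$. For fixed $\alpha$ and fixed mass, the best set $A$ is a half-space normal to $\alpha$. So $G_1=\kappa\max_\alpha\|\Theta^{-1}\alpha\|^2$. For a standard normal $g$ with density $\varphi$, a cut at $t\ge0$ gains $4\varphi(t)^2/(1-\mathbb P(|g|\le t)^2)$. Enclosing a square in a disc gives $\mathbb P(|g|\le t)^2\le1-e^{-t^2}$. Thus the gain is at most $2/\pi$, with equality at $t=0$.
\end{proof}

\section{Analysis of the method}

The purpose of this section is to show that the points $x_u$ behave like the points $z_u$, with a Gaussian cloud in place of $z_{(0)}$. Define
$$
   H=D^{-1/2}\Omega^{-1/2}(A-\EE A)\Omega^{-1/2},\qquad \sigma_{uv}^2=\EE H_{uv}^2=B_{[u][v]}(1-p_{uv})/n .
$$
The entries of $H$ are bounded by $KD^{-1/2}$. From $\|\bar Pe_u\|=O(s^{-1/2})$ we get $\|\bar M_u\|=O(s^{-1/2})$ and $\bar M_{uv}=O(1/s)$. In terms of $B$, this says that
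$$
   \frac1n\sum_v(B_{[u][v]}-1)^2=O\Big(\frac n{sD}\Big),\qquad B_{ab}-1=O\Big(\frac n{s\sqrt D}\Big).
$$
With $\varepsilon_{ab}=|B_{ab}-1|+K^2B_{ab}^2D/n$, it follows that
\begin{equation}\label{eq:var}
   |n\sigma_{uv}^2-1|\le\varepsilon_{[u][v]},\qquad \frac1n\sum_v\varepsilon_{[u][v]}=o(1),\qquad \sigma_{uv}^2=o\Big(\frac1{s\log n}\Big).
\end{equation}
Theorem \ref{thm:norm} gives $\|H\|\le2+o(1)$. If a matrix $F$ is independent of the row $H_u$, then Theorem \ref{thm:sum}, with $t$ a multiple of $\log n$, gives
\begin{equation}\label{eq:row}
   \|H_uF\|\le2n^{-1/2}\|F\|_\fro+o(s^{-1/2})\|F\|+o(1)\max_v\|F_v\| .
\end{equation}
In particular $H_u\xi=o(s^{-1/2})$. Since $d_u-Dw_u=\sqrt{Dw_un}\,H_u\xi$, the diagonal matrix $\Gamma=(\Omega W^{-1})^{1/2}$ is $I+o(1)$.

Put $\tilde A=D^{-1/2}\Omega^{-1/2}A\Omega^{-1/2}=\sqrt D\,\xi\xi^T+\bar M+H$. Then $M=\Gamma\tilde M\Gamma$, where $\tilde M=\tilde A-\tilde A\xi\xi^T\tilde A/\xi^T\tilde A\xi$. Expanding this Schur complement, we find
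\begin{equation}\label{eq:Mtilde}
   \tilde M=\bar M+JHJ-\frac{JH\xi\,\xi^THJ}{\sqrt D+\xi^TH\xi},\qquad M=\bar M+JHJ+o(1).
\end{equation}
Note that $\tilde M-\bar M-H$ is a Lipschitz function of the bounded vector $H\xi$. Its $u$-th row is $O(|\xi_u|+|H_u\xi|)=o(s^{-1/2})$.

\subsection{Eigenvalues}\label{sec:eigenvalues}

\begin{lemma}\label{lem:iso}
Let $F$ be a deterministic matrix with $o(D)$ orthonormal columns. For each fixed $j$ we have $F^TH^jF=\tau_jI+o(1)$.
\end{lemma}

\begin{proof}
Expand a row of $\EE H^j$ as a sum over walks that use each of their edges at least twice. Fix the shape of the walk, and sum over its vertices along a spanning tree. By \eqref{eq:var}, a tree edge used twice contributes $1+o(1)$. Every further use costs a factor $O(D^{-1/2})$, and every edge outside the tree costs $O(1/D)$. Only the $\tau_j$ closed walks around trees survive. So $\EE H^j-\tau_jI$ has absolute row sums $o(1)$. Therefore the expected spectral measure of $H$ at a unit vector $x$ tends to the semicircle law, uniformly in $x$.

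Fix $z>3$. The function
$$
   H\mapsto\max_{\|y\|\le1/(z-3)}\big(2x^Ty-zy^Ty+y^THy\big)
$$
is convex and Lipschitz, and it equals $x^T(zI-H)^{-1}x$ when $\|H\|\le3$. By Theorem \ref{thm:convex} it lies within $\epsilon$ of its median, except with probability $4e^{-c\epsilon^2D}$. By the previous paragraph, that median is $m(z)+o(1)$. A union bound over a $1/4$-net of the unit sphere of the range of $F$, which has $e^{o(D)}$ points, gives $F^T(zI-H)^{-1}F=m(z)I+o(1)$. The functions $\lambda\mapsto1/(z-\lambda)$ with $z>3$ span a dense subspace of $C[-3,3]$, and the claim follows.
\end{proof}

We apply the lemma to bases of $\mathcal X+\mathrm{span}\{e_u:u\in T\}$ with $|T|=o(D)$. For a diagonal matrix $\Delta$ whose entries exceed $2$ in modulus by a fixed amount, define
$$
   \mathcal R_\Delta(F)=\sum_{j\ge0}H^jF\Delta^{-j-1} .
$$
This is the unique solution $Y$ of $Y\Delta-HY=F$. The series converges geometrically, so Lemma \ref{lem:iso} can be applied term by term, even when $\Delta$ is random. Put
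$$
   \bar\Lambda=\Theta+\Theta^{-1},\qquad \Psi=\Phi(\Theta^2-I)^{1/2},\qquad Y=\mathcal R_{\bar\Lambda}(\Psi).
$$

\begin{theorem}\label{thm:eigenvalues}
Up to their order, the first $r$ eigenvalues of $M$ are $\theta_i+1/\theta_i+o(1)$, and $|\lambda_{r+1}(M)|=2+o(1)$. Moreover, $U=YX+o(1)$ for some orthogonal $X$, and
\begin{equation}\label{eq:Y}
   Y^TY=I+o(1),\qquad \bar PY=\Psi\Theta^{-1}+o(1),\qquad \bar P\,\Pi\bar P=\Sigma+o(1).
\end{equation}
\end{theorem}

\begin{proof}
The first two relations in \eqref{eq:Y} follow from Lemma \ref{lem:iso} and \eqref{eq:m}. They give $\bar MY=\Psi+o(1)$ and $\xi^TY=o(1)$. Since $HY=Y\bar\Lambda-\Psi$, also $\xi^THY=o(1)$. Hence $MY=Y\bar\Lambda+o(1)$ by \eqref{eq:Mtilde}.

Let $M'=\bar M-\Phi\Theta\Phi^T$, so that $-\bar P\preceq M'\preceq\bar P$. For fixed $z>2$ we have $\|\bar P(zI-H)^{-1}\bar P\|=m(z)+o(1)<1$, which implies $H+\bar P\prec zI$. The same holds for $-H$. Thus $\|H+M'\|\le2+o(1)$. As $M$ is within $o(1)$ of a rank $r$ perturbation of $J(H+M')J$, we get $|\lambda_{r+1}(M)|\le2+o(1)$.

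The reverse inequality holds because the empirical spectral distribution of $H$ tends to the semicircle law, by Lemma \ref{lem:iso}, and $k=o(n)$. The remaining claims follow from Lemma \ref{lem:DK}.
\end{proof}

\subsection{Eigenspaces}\label{sec:eigenspaces}

\begin{theorem}\label{thm:entries}
We have $\max_u\|U_u\|=O(s^{-1/2})$ and $\max_{u\ne v}|\Pi_{uv}-\Sigma_{uv}|=o(1/s)$.
\end{theorem}

\begin{proof}
Let $\rho=s^{-1/2}+\max_v\|U_v\|$. Lemma \ref{lem:iso} gives $Y_v=\Psi_v\Theta^{-1}+o(1)=o(1)$, so $\rho=o(1)$.

Fix $u$, and put $y=U_um(\Lambda)^{-1}$ and $R=\mathcal R_\Lambda(e_uy)$. Both are $O(\rho)$. By Lemma \ref{lem:iso}, $R_u=U_u+o(\rho)$. Furthermore the rows $R_v$ with $v\ne u$ and the matrices $\bar PR$ and $\bar PHR$ are $o(\rho)$. So $(M-H)R=o(\rho)$ by \eqref{eq:Mtilde}. Let $\tilde U$ be $U-R$ with its $u$-th row set to zero. Then $\tilde U=U+O(\rho)$ and
\begin{equation}\label{eq:Utilde}
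   \tilde U_v=U_v+o(\rho)\quad(v\ne u),\qquad M\tilde U=\tilde U\Lambda+e_uy+o(\rho).
\end{equation}

Let $\Gamma^0$ and $\tilde M^0$ be the matrices obtained when row and column $u$ of $A$ are replaced by their expectations. With $I_u=I-e_ue_u^T$, put $M^0=I_u\Gamma^0\tilde M^0\Gamma^0I_u$. These matrices are independent of $H_u$. The replacement changes $H\xi$ by at most $|H_u\xi|+\|H_u\||\xi_u|=o(s^{-1/2})$, so
$$
   I_u(\tilde M-\tilde M^0)I_u=o(s^{-1/2}).
$$
It changes the degree of $v\ne u$ by $|a_{uv}-p_{uv}|$, so
$$
   \|I_u(\Gamma-\Gamma^0)\|_\fro=O(\|H_u\|D^{-1/2})=o(1).
$$
In particular $M^0=I_uMI_u+o(1)$, whence $|\lambda_{r+1}(M^0)|\le2+o(1)$. Since the rows of $\tilde U$ are $O(\rho)$, we also have $(\Gamma-\Gamma^0)\tilde U=o(\rho)$. Using \eqref{eq:Utilde},
$$
   M^0\tilde U=I_u\Gamma^0\Gamma^{-1}M\tilde U+o(\rho)=\tilde U\Lambda+o(\rho).
$$
Let $U^0,\Lambda^0$ be the first $r$ eigenpairs of $M^0$. Lemma \ref{lem:DK} gives $\tilde U=U^0X+o(\rho)$, where $X$ is orthogonal up to $o(1)$. Hence the rows of $U^0$ and of $F=\Gamma^0U^0$ are $O(\rho)$.

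Now read the $u$-th row of \eqref{eq:Utilde}. As $\tilde M_u=\bar M_u+H_u+o(s^{-1/2})$, we obtain
$$
   y=\bar M_uU+H_uFX+o(\rho).
$$
We have $\|F\|_\fro^2\le2r=O(n/s)$, so \eqref{eq:row} gives $\|H_uF\|\le O(s^{-1/2})+o(\rho)$. Since $U_u=y\,m(\Lambda)$ and $u$ is arbitrary, $\rho\le O(s^{-1/2})+o(\rho)$. This proves the first claim.

For $v\ne u$ we have $U_v=U^0_vX+o(\rho)$. Together with $Xm(\Lambda)=m(\Lambda^0)X+o(1)$, this gives
$$
   \Pi_{uv}=\bar M_uUm(\Lambda)U_v^T+H_uF\,m(\Lambda^0)(U^0_v)^T+o(1/s).
$$
The vector $Fm(\Lambda^0)(U_v^0)^T$ is independent of $H_u$. It has norm $O(s^{-1/2})$ and entries $O(1/s)$. By \eqref{eq:row} the second term is $o(1/s)$.

Call a matrix \emph{thin} if its diagonal entries are $O(1/s)$ and its other entries are $o(1/s)$. We have shown that $\Pi$ differs by a thin matrix from a matrix with columns in $\mathcal X$. The projector $\bar P$ has nonnegative entries of size $O(1/s)$ and bounded row sums. So the product of $\bar P$ and a thin matrix has all entries $o(1/s)$. It follows that $\Pi-\bar P\,\Pi$ is thin, and then that $\Pi\bar P-\bar P\,\Pi\bar P$ and its transpose have entries $o(1/s)$. Thus $\Pi-\bar P\,\Pi\bar P$ is thin. Finally, $\bar P\,\Pi\bar P-\Sigma=\bar P(\bar P\,\Pi\bar P-\Sigma)\bar P$ has entries $o(1/s)$, by \eqref{eq:Y}.
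\end{proof}

\subsection{The background}

Let $P=\sum_{a=0}^k\chi_{C_a}\chi_{C_a}^T$, so that $P=\bar P+o(1)$. For $T\subseteq C_0$ put
$$
   \phi(T)=\|U^T(I-P)\chi_T\|^2,\qquad \phi(\emptyset)=0 .
$$
For a partition $T_0,\dots,T_j$ of $C_0$, the sum $\sum_i\phi(T_i)$ is the decrease in cost obtained by splitting the background in that way. The next result is a form of the consistency of $k$-means \cite{Pollard}, here for dependent points in growing dimension.

\begin{theorem}\label{thm:cloud}
\begin{itemize}
\item[(a)] For every $\epsilon>0$ there is $\eta>0$ such that $\max_{|T|\le\eta n}\phi(T)\le\epsilon+o(1)$.
\item[(b)] For fixed $j$, the maximum of $\sum_{i=0}^j\phi(T_i)$ over partitions of $C_0$ is $G_j+o(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $N=(I-\bar P)Y$. By Theorem \ref{thm:eigenvalues}, $N^TN=\Theta^{-2}+o(1)$ and $\phi(T)=\|N^T\bar\chi_T\|^2+o(1)$, uniformly in $T$. Let $g$ be a standard Gaussian row vector in $\RR^r$. We claim that, for deterministic functions $\psi_u:\RR^{j+1}\to\RR$ that are uniformly bounded and uniformly Lipschitz,
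\begin{equation}\label{eq:LLN}
   \sup_\alpha\Big|\frac1n\sum_{u\in V}\big(\psi_u(\sqrt nN_u\alpha)-\EE\psi_u(g\Theta^{-1}\alpha)\big)\Big|=o(1),
\end{equation}
where $\alpha$ ranges over the $r\times(j+1)$ matrices whose norm is at most a fixed constant.

Choose $t$ with $n/s\ll t\ll D$. List the nodes block by block, and deal them out cyclically into $\lfloor n/t\rfloor$ classes. Each class $T$ receives a fraction $(1+o(1))t/n$ of every block. Let $Y^{(T)}$ be defined like $Y$, after setting to zero the rows and columns of $H$, and the rows of $\Psi$, with indices in $T$. If the modified $H$ is too large for the series to converge, put $Y^{(T)}=0$. This matrix vanishes on $T$ and is independent of $H_T$.

Define $F\in\RR^{n\times r}$ class by class by $F_T=\Psi_T+H_TY^{(T)}$. The difference $Y-Y^{(T)}$ solves the equation that defines $\mathcal R_{\bar\Lambda}$, with right-hand side equal to $F_T$ on $T$ and to zero elsewhere. Therefore
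$$
   Y_T=\sum_{i\ge0}(H^i)_{TT}\,F_T\,\bar\Lambda^{-i-1}.
$$
By Lemma \ref{lem:iso}, the block diagonal matrix formed by the blocks $(H^i)_{TT}$ is $\tau_iI+o(1)$. Hence $Y=F\Theta^{-1}+o(\|F\|)$, which forces $F=O(1)$. In view of \eqref{eq:Y},
$$
   N=\hat N+o(1),\qquad\text{where}\quad \hat N_T=H_TY^{(T)}\Theta^{-1}.
$$
It suffices to prove \eqref{eq:LLN} for $\hat N$. Lemma \ref{lem:iso} also gives $Y_T=\Psi_T\Theta^{-1}+o(1)=o(1)$, because $\|\bar P_T\|^2=O(t/n)$. Thus $F_T=o(1)$ and $Y^{(T)}=Y+o(1)$.

Put $E=Y^{(T)}\Theta^{-1}\alpha$. Then $E^TE=\alpha^T\Theta^{-2}\alpha+o(1)$. By Theorem \ref{thm:entries}, $E$ is within $o(1)$ of a matrix with rows $O(s^{-1/2})$. So the rows of $E$ longer than a suitable multiple of $s^{-1/2}$ have total squared norm $o(1)$. These two properties hold for all $\alpha$ at once and concern only $Y^{(T)}$, on which we now condition.

The vectors $\sqrt n\hat N_u\alpha=\sqrt n\sum_{v\notin T}H_{uv}E_v$, for $u\in T$, are then independent. Since $T$ meets the blocks proportionally, \eqref{eq:var} shows that $\sum_v|n\sigma_{uv}^2-1|\|E_v\|^2=o(1)$ for all but $o(t)$ nodes $u\in T$. For those nodes, the long rows contribute variance $o(1)$. The other summands are $O(\sqrt{n/(sD)})=o(1)$, and the total covariance is $\alpha^T\Theta^{-2}\alpha+o(1)$. By Lindeberg's theorem, $\psi_u(\sqrt n\hat N_u\alpha)$ has conditional mean $\EE\psi_u(g\Theta^{-1}\alpha)+o(1)$.

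By Hoeffding's inequality, the average over $T$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2t}$. As $t\gg r+\log n$, we may take a union bound over all classes and over an $\epsilon$-net of $e^{O(r)}$ matrices $\alpha$. Both averages in \eqref{eq:LLN} are Lipschitz in $\alpha$, since $\hat N=O(1)$. This proves \eqref{eq:LLN}.

For (a), take a unit vector $\alpha$ and the function $\min(y^2,b)$. Subtract \eqref{eq:LLN} from $\|N\alpha\|^2=\|\Theta^{-1}\alpha\|^2+o(1)$. This gives, uniformly in $\alpha$,
\begin{equation}\label{eq:UI}
   \frac1n\sum_u\big(n(N_u\alpha)^2-b\big)_+\le\EE(g_1^2-b)_++o(1).
\end{equation}
So $\|N_T\|^2\le b|T|/n+\EE(g_1^2-b)_++o(1)$ for every set $T$. Choose $b$ large and then $\eta$ small.

For (b), the maximum of $\sum_i\|N^T\bar\chi_{T_i}\|^2$ equals
$$
   \sup_{c_0,\dots,c_j}\frac1n\sum_{u\in C_0}\max_i\big(2\sqrt{nw_u}\,N_uc_i-w_u\|c_i\|^2\big).
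$$
By \eqref{eq:UI}, the estimate \eqref{eq:LLN} extends to uniformly Lipschitz functions of linear growth. Take $\alpha=[c_0,\dots,c_j]$ and discretize the numbers $\|c_i\|^2$. We find that this supremum and \eqref{eq:G} agree up to $o(1)$ when the centres are confined to a ball of fixed radius.

It remains to see that a large radius loses little in both suprema. Cells of mass below $\eta$ contribute little, by (a) and by Gaussian tail bounds respectively. The other cells have means of norm $O(\eta^{-1/2})$. The light cells can be given the centre of the heaviest cell, whose norm is $O(1)$, at an additional cost $O(\eta^{1/2})$. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Modularity analysis of the stochastic block model}

We now combine the previous results. The number of modules may grow, while the decisions of the method depend on cost differences of order one. We therefore need an error term that scales with the distance from the planted partition, and not with $k$. For a partition $\mathcal S$ into $k+1+\ell$ groups, define
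$$
   \delta=\tr P(I-Z),\qquad f_S=\frac{\mu(S\cap C_0)}{\mu(S)},\qquad \mathcal G(\mathcal S)=\sum_{S\in\mathcal S}f_S\,\phi(S\cap C_0).
$$

\begin{lemma}\label{lem:cost}
Uniformly over all such partitions,
\begin{equation}\label{eq:cost}
   \mathcal E(\mathcal S)-\mathcal E(\mathcal C)=\mathcal L(\mathcal S)-\mathcal G(\mathcal S)+o(1+\delta).
\end{equation}
Moreover, $\mathcal L(\mathcal S)\ge(1-o(1))L_1\delta$ and
\begin{equation}\label{eq:shares}
   \sum_Sf_S\le\delta+\ell+1,\qquad \sum_S\mu(S)f_S(1-f_S)=O(s\delta).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $Z$ is entrywise nonnegative and fixes $W^{1/2}\uno$. Let $\zeta_{ab}$ be the sum of $Z_{uv}\sqrt{\mu(u)\mu(v)}$ over $u\in C_a$ and $v\in C_b$. Then $\sum_b\zeta_{ab}=\mu(C_a)$, and so
$$
   \delta=\sum_{a<b}\zeta_{ab}\Big(\frac1{\mu(C_a)}+\frac1{\mu(C_b)}\Big).
$$
Every pair $a<b$ includes a module. Hence
\begin{equation}\label{eq:offblock}
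   \sum_{[u]\ne[v]}Z_{uv}=O(s\delta),
\end{equation}
which implies the second part of \eqref{eq:shares}. The first part follows from
$$
   \delta+\ell=\tr(I-P)Z\ge\sum_Sf_S\big(1-\mu(S\cap C_0)/\mu(C_0)\big).
$$

Let $\Sigma'=\Gamma^{-1}\Sigma\Gamma^{-1}$. Then $P\Sigma'P=\Sigma'$, and
$$
   \tr\Sigma'(I-Z)=\sum_{a<b}\zeta_{ab}\|z_{(a)}-z_{(b)}\|^2
$$
is the $k$-means cost of the points $z_u$ with weights $\mu(u)$. It equals $(1+o(1))\mathcal L(\mathcal S)$, and it lies between $(1-o(1))L_1\delta$ and $(1+o(1))\delta$.

Let $E=\Pi-\Sigma'$. By Theorems \ref{thm:eigenvalues} and \ref{thm:entries}, $E$ is thin and $PEP=o(1)$. The left-hand side of \eqref{eq:cost} equals
$$
   \tr\Sigma'(I-Z)+\tr PEP(I-Z)-2\,\tr FZ-\tr NZ,
$$
where $F=PE(I-P)$ and $N=(I-P)E(I-P)=(I-P)\Pi(I-P)$. The second term is $o(\delta)$.

For the third term, write $F_{uv}=\sqrt{\mu(u)}\,h_{[u]}(v)$, where all $h_a(v)$ are $o(1/s)$. We have $\sum_{u,v}Z_{uv}\sqrt{\mu(u)}\,h_{[v]}(v)=\tr F=0$. Subtracting this identity and using \eqref{eq:offblock},
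$$
   \tr FZ=\sum_{[u]\ne[v]}Z_{uv}\sqrt{\mu(u)}\,\big(h_{[u]}(v)-h_{[v]}(v)\big)=o(\delta).
$$

Finally, $N$ is thin. Its entries outside the diagonal blocks contribute $o(\delta)$, by \eqref{eq:offblock}. The diagonal blocks of the modules have order $O(s)$, hence norm $o(1)$. They are annihilated by $P$, so together they contribute $o(1)\,\tr(I-P)Z$. The diagonal block of the background contributes exactly $\mathcal G(\mathcal S)$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $L_1\ge1/K$, and fix $\ell\ge0$. There is $\eta>0$ such that, with probability tending to one, every partition into $k+1+\ell$ groups that minimizes $\mathcal E$ has the following structure, for some integer $0\le i\le k$.
\begin{itemize}
\item[(a)] Exactly $i+\ell+1$ groups meet the background, and each of them contains at least $\eta n$ background nodes.
\item[(b)] Each of the other $k-i$ groups is a union of entire modules.
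\item[(c)] The number $i$ satisfies
$$
   L_i-G_{i+\ell}=\min_{0\le j\le k}(L_j-G_{j+\ell})+o(1),
$$
and uniting the groups in (a) gives a partition with $\mathcal L=L_i+o(1)$.
\end{itemize}
In particular, if $i=0$ then every module is returned exactly.
\end{theorem}

\begin{proof}
By a diagonal argument, there are events of probability tending to one on which all the preceding error terms tend to zero. Take any sequence of graphs from these events, and minimizers $\mathcal S$. It suffices to prove the claims along some subsequence, with some $\eta>0$.

\emph{Step 1: an upper bound.} Fix $j\le k$, and take a partition into $k+1-j$ unions of blocks with $\mathcal L=L_j$. The group containing $C_0$ contains at most $j$ modules. Split $C_0$ into $j+\ell+1$ parts as in Theorem \ref{thm:cloud}(b), and attach those modules to the heaviest part. The resulting partition has $\delta\le j+1$, $\mathcal L\le L_j$ and $\mathcal G=G_{j+\ell}+o(1)$. By Lemma \ref{lem:LG}, the minimum in (c) is attained at a bounded $j$. So \eqref{eq:cost} gives
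\begin{equation}\label{eq:upper}
   \mathcal E(\mathcal S)-\mathcal E(\mathcal C)\le\min_j(L_j-G_{j+\ell})+o(1)\le o(1).
\end{equation}

\emph{Step 2: a matching lower bound.} Apply Theorem \ref{thm:cloud}(a) with $\epsilon=1/(2K)$, and call $\eta_0$ the resulting constant. By \eqref{eq:shares}, the groups with at most $\eta_0n$ background nodes contribute at most $(\epsilon+o(1))(\delta+\ell+1)$ to $\mathcal G$. The others contribute at most $1/\eta_0$. Since $\mathcal L\ge(1/K-o(1))\delta$, equations \eqref{eq:cost} and \eqref{eq:upper} force $\delta=O(1)$.

By \eqref{eq:shares}, only boundedly many groups have $f_S\ge1/2$. Together they contain $O(s)$ module nodes, while all other groups together contain $O(s)$ background nodes. Pass to a subsequence on which each group with $f_S\ge1/2$ has either size of order $n$ or size $o(n)$. Call the groups of the first kind \emph{large}, and let their number be the constant $j+1\ge1$.

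The remaining groups contain $o(n)$ background nodes in total. By Theorem \ref{thm:cloud}(a) and \eqref{eq:shares}, they contribute $o(1)$ to $\mathcal G$. Adding those nodes to a large group moves its measure vector by $o(1)$. So Theorem \ref{thm:cloud}(b) gives $\mathcal G(\mathcal S)\le G_j+o(1)$.

Let $\mathcal S'$ be obtained by uniting the large groups. In each of them the mean of the points $z_u$ is within $O(\sqrt s/n)$ of $z_{(0)}$. Hence $\mathcal L(\mathcal S')\le\mathcal L(\mathcal S)+O(s/n)$, and
$$
   \mathcal E(\mathcal S)-\mathcal E(\mathcal C)\ge\mathcal L(\mathcal S')-G_j-o(1).
$$
If $j<\ell$, this contradicts \eqref{eq:upper}, by Lemma \ref{lem:LG}(ii). So $i=j-\ell\ge0$. As $\mathcal S'$ has $k+1-i$ groups, $\mathcal L(\mathcal S')\ge L_i$, and comparison with \eqref{eq:upper} gives both estimates in (c). If $i=k$, all groups are large and we are done. Assume $i<k$.

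\emph{Step 3: there are no ties.} Let $c_0,\dots,c_{k-i}$ be the weighted means of the points $z_u$ in the groups of $\mathcal S'$, with $c_0$ belonging to the united group. Consider assignments of entire blocks to these centres that send $C_0$ to $c_0$. Call one \emph{good} if its cost, with the centres held fixed, is at most $L_i+o(1)$. Sending every module to a nearest centre is good.

A good assignment uses every centre, because $L_{i+1}\ge L_i+L_1/2$. So no centre receives more than $i+1$ blocks. Moreover, each centre is within $o(s^{-1/2})$ of the mean of its blocks, since moving the centres to the means cannot lower the cost below $L_i$.

Distinct centres are at distance at least a constant times $s^{-1/2}$. Otherwise, along a subsequence, two of them would be at distance $o(s^{-1/2})$. The modules of one that is not $c_0$ could be moved to the other at cost $o(1)$, leaving a centre unused.

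We claim that, for every block, the smallest squared distance to a centre is below all the others by at least a constant times $1/s$. For $C_0$ this follows from $c_0=z_{(0)}+o(s^{-1/2})$. Suppose that a module $C_a$ is tied up to $o(1/s)$ between a nearest centre and a second one. Assigning it to either is good. One of the two centres is not $c_0$, and that centre is within $o(s^{-1/2})$ of the mean of its blocks both with and without $C_a$. As $C_a$ carries a fixed fraction of their weight, $z_{(a)}$ is within $o(s^{-1/2})$ of that centre. By the tie it is also that close to the other one, a contradiction.

\emph{Step 4: exactness.} Sending every node to its nearest centre costs at least $L_i$, and $\mathcal L(\mathcal S')=L_i+o(1)$. By Step 3, only $o(s)$ nodes are not with their nearest centre in $\mathcal S'$. Thus every group of $\mathcal S$ has at least a constant times $s$ nodes.

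By Theorem \ref{thm:entries}, $\langle x_u,x_v\rangle=\langle z_u,z_v\rangle+o(1/s)$ for $u\ne v$, and $\|x_u\|^2=O(1/s)$. Let $\hat c$ be the weighted mean of the points $x_v$ in a group of $\mathcal S$. Let $c$ be the corresponding centre, with $c=c_0$ for a large group. Averaging over the group gives, for every node $u$,
\begin{equation}\label{eq:Lloyd}
   \|x_u-\hat c\|^2-\|x_u\|^2=\|z_u-c\|^2-\|z_u\|^2+o(1/s).
\end{equation}
In a minimizer, each node belongs to a group whose mean is nearest to it. By \eqref{eq:Lloyd} and Step 3, each node therefore lies in the group of $\mathcal S'$ whose centre is nearest to $z_u$. This proves (a) and (b).
\end{proof}

\begin{corollary}\label{cor:threshold}
Assume (A1)--(A3), let $\ell=0$ and fix $\epsilon>0$. The following hold with probability tending to one.
\begin{itemize}
\item[(a)] If $L_1\ge\kappa/\theta_r^2+\epsilon$, then the planted partition is the unique minimizer of $\mathcal E$.
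\item[(b)] If $\epsilon\le L_1\le\kappa/\theta_r^2-\epsilon$, then every minimizer cuts the background into at least two parts of linear size, and fails to return at least one module.
\end{itemize}
\end{corollary}

\begin{proof}
Enlarge $K$ so that $L_1\ge1/K$. By Lemma \ref{lem:LG}, $L_j-G_j\ge j(L_1-\kappa/\theta_r^2)$, with equality for $j=0,1$. So Theorem \ref{thm:main}(c) gives $i=0$ in the first case and $i\ge1$ in the second.
\end{proof}

\begin{remark}\label{rem:information}
The failure in case (b) is caused by the $k$-means objective alone. Suppose only that $L_1\ge1/K$, and consider the dissimilarity $\max_{t\ne u,v}|\langle x_u-x_v,x_t\rangle|$, of the type used in \cite{BGLRV}. By Theorem \ref{thm:entries} it is $o(1/s)$ when $[u]=[v]$. Otherwise it is at least $\|z_u-z_v\|^2/2-o(1/s)$, which has order $1/s$. Single linkage with this dissimilarity therefore recovers $\mathcal C$. Also, \eqref{eq:Lloyd} applied to the planted blocks shows that $\mathcal C$ is a fixed point of Lloyd's iteration. In case (b), a better minimization of the cost thus leads away from the correct answer.
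\end{remark}

\section{Modules emerging from a neutral background}

In this section we specialize to Example \ref{ex:neutral}, under (A1) and (A2). We assume that all the numbers $Dq_a^2$ are bounded, and exceed $1$ by a fixed amount. Then $r=k$, and we are analyzing the algorithm of \cite{FT}. For fixed $j$,
\begin{equation}\label{eq:Lneutral}
   L_j=\sum_{i=k-j+1}^k(1-\theta_i^{-2})+o(1).
\end{equation}
Indeed, the cost of a partition into $k+1-j$ unions of blocks is the trace of $\Sigma$ on a $j$-dimensional subspace of $\mathcal X\cap\xi^\perp$. So it is at least this sum. Merging the $j$ weakest modules into the background attains the sum up to $o(1)$, because $\Sigma$ is within $o(1)$ of $\sum_a(1-1/(Dq_a^2))\bar\chi_{C_a}\bar\chi_{C_a}^T$.

\begin{corollary}\label{cor:neutral}
In this setting, let $\ell=0$ and $q_*=\min_a|q_a|$, and fix $\epsilon>0$. With probability tending to one, the method returns the planted partition if $Dq_*^2\ge1+\kappa+\epsilon$. It misplaces a positive fraction of all nodes if $Dq_*^2\le1+\kappa-\epsilon$. For equal expected degrees, $\kappa\to2/\pi$.
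\end{corollary}

\begin{proof}
We have $L_1=1-\theta_k^{-2}+o(1)$, $\theta_k^2=Dq_*^2+o(1)$ and $\beta\to1$. Apply Corollary \ref{cor:threshold} and Lemma \ref{lem:LG}(iii).
\end{proof}

\begin{remark}
In \cite{FT} the dominant eigenvalues are selected by inspecting the ratios $|\lambda_i|/|\lambda_{i+1}|$. By Theorem \ref{thm:eigenvalues}, the threshold for equal expected degrees can be read from the same plot. It corresponds to
$$
   \frac{|\lambda_k|}{|\lambda_{k+1}|}=\frac{1+1/\pi}{\sqrt{1+2/\pi}}\approx1.03 .
$$
\end{remark}

Our last result quantifies the failure close to the spectral threshold.

\begin{corollary}\label{cor:lost}
In the same setting, let the expected degrees be equal. Let $Dq_a^2=1+\epsilon$ for all $a$, with arbitrary signs and fixed $\epsilon>0$. The following hold with probability tending to one.
\begin{itemize}
\item[(a)] If $k$ and $\ell$ are fixed and $\epsilon$ is small enough in terms of them, then every group has linear size. No module is returned.
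\item[(b)] If $k\to\infty$ and $\ell=0$, then the number of modules that are not returned exactly lies between $\epsilon^{-1+h(\epsilon)}$ and $\epsilon^{-1-h(\epsilon)}$ for small $\epsilon$, where $h(\epsilon)\to0$ as $\epsilon\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $g_j$ be the gain of the standard Gaussian law on $\RR^k$. By \eqref{eq:Lneutral} and Theorem \ref{thm:main}, the bounded integer $i$ minimizes $\epsilon j-g_{j+\ell}$ up to $o(1)$. The numbers $g_j$ increase strictly. So for small $\epsilon$ the only minimizer is $j=k$, which proves (a).

For (b), recall that $g_j\le2\log(j+1)$. For the reverse bound, partition $\RR^k$ according to the largest of the first $j+1$ coordinates. This shows that $g_j$ is at least the squared expected maximum of $j+1$ independent standard normal variables, which is asymptotic to $2\log j$. Comparing $i$ with $j=0$ and with $j=\lfloor1/\epsilon\rfloor$ gives
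$$
   \epsilon i\le2\log(i+1)+o(1),\qquad 2\log(i+1)\ge g_{\lfloor1/\epsilon\rfloor}-1-o(1).
$$
Hence $\log i/\log(1/\epsilon)\to1$ as $\epsilon\to0$. Among $k-i$ disjoint unions of modules, at least $k-2i$ are single modules. So between $i$ and $2i$ modules are not returned.
\end{proof}

\section{Conclusions}

We have described the partition selected by the modularity based spectral method when small communities and anti-communities lie in a large background and the signal is comparable with the noise. Each module is returned exactly, merged with other entire modules, or absorbed by the background groups. Every centre saved in this way cuts the background along the noise of the eigenvectors. The rule of one extra group is therefore correct above a sharp threshold, which lies strictly above the point where the eigenvectors already determine the modules. In a neutral background this threshold depends only on the squared normalized modularity of the weakest module and on the degrees.

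Our analysis does not cover bounded degrees, modules of linear or very unequal sizes, unbounded signal-to-noise ratios, or the behaviour exactly at a threshold. It also leaves open which local minimum is reached by Lloyd's iteration from a random start.

\begin{thebibliography}{99}

\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang, Y. Zhong, Entrywise eigenvector analysis of random matrices with low expected rank, Ann. Statist. 48 (2020) 1452--1474.

\bibitem{BN} F. Benaych-Georges, R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, Adv. Math. 227 (2011) 494--521.

\bibitem{Bolla} M. Bolla, Penalized versions of the Newman--Girvan modularity and their relation to normalized cuts and $k$-means clustering, Phys. Rev. E 84 (2011) 016108.

\bibitem{BGLRV} F. Bunea, C. Giraud, X. Luo, M. Royer, N. Verzelen, Model assisted variable clustering: minimax-optimal recovery and algorithms, Ann. Statist. 48 (2020) 111--137.

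\bibitem{CDF} M. Capitaine, C. Donati-Martin, D. F\'eral, The largest eigenvalues of finite rank deformation of large Wigner matrices, Ann. Probab. 37 (2009) 1--47.

\bibitem{CMSW} B. Chin, E. Mossel, Y. Sohn, A. S. Wein, Stochastic block models with many communities and the Kesten--Stigum bound, arXiv:2503.03047.

\bibitem{Cox} D. R. Cox, Note on grouping, J. Amer. Statist. Assoc. 52 (1957) 543--547.

\bibitem{DM} D. Dong, T. McKenzie, Bethe Hessian recovery through the Kesten--Stigum regime, arXiv:2610.41802.

\bibitem{FT} D. Fasino, F. Tudisco, A modularity based spectral method for simultaneous community and anti-community detection, arXiv:1709.06887.

\bibitem{GV} C. Giraud, N. Verzelen, Partial recovery bounds for clustering with the relaxed $K$-means, Math. Stat. Learn. 1 (2018) 317--374.

\bibitem{Huang} J. Huang, Mesoscopic perturbations of large random matrices, Random Matrices Theory Appl. 7 (2018) 1850004.

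\bibitem{KN} B. Karrer, M. E. J. Newman, Stochastic blockmodels and community structure in networks, Phys. Rev. E 83 (2011) 016107.

\bibitem{KR} T. Klein, E. Rio, Concentration around the mean for maxima of empirical processes, Ann. Probab. 33 (2005) 1060--1077.

\bibitem{KY} A. Knowles, J. Yin, The isotropic semicircle law and deformation of Wigner matrices, Comm. Pure Appl. Math. 66 (2013) 1663--1749.

\bibitem{LHY} R. Lata{\l}a, R. van Handel, P. Youssef, The dimension-free structure of nonhomogeneous random matrices, Invent. Math. 214 (2018) 1031--1080.

\bibitem{LR} J. Lei, A. Rinaldo, Consistency of spectral clustering in stochastic block models, Ann. Statist. 43 (2015) 215--237.

\bibitem{MZ} X. Mao, J. Zhang, On the power of SVD in the stochastic block model, arXiv:2309.15322.

\bibitem{NN} R. R. Nadakuditi, M. E. J. Newman, Graph spectra and the detectability of community structure in networks, Phys. Rev. Lett. 108 (2012) 188701.

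\bibitem{Newman} M. E. J. Newman, Finding community structure in networks using the eigenvectors of matrices, Phys. Rev. E 74 (2006) 036104.

\bibitem{NG} M. E. J. Newman, M. Girvan, Finding and evaluating community structure in networks, Phys. Rev. E 69 (2004) 026113.

\bibitem{Pollard} D. Pollard, Strong consistency of $k$-means clustering, Ann. Statist. 9 (1981) 135--140.

\bibitem{SS} G. W. Stewart, J. Sun, Matrix Perturbation Theory, Academic Press, 1990.

\bibitem{Tal} M. Talagrand, A new look at independence, Ann. Probab. 24 (1996) 1--34.

\bibitem{Vu} V. Vu, A simple SVD algorithm for finding hidden partitions, Combin. Probab. Comput. 27 (2018) 124--140.

\bibitem{XWC} H. Xiong, J. Wu, J. Chen, $K$-means clustering versus validation measures: a data-distribution perspective, IEEE Trans. Syst. Man Cybern. B 39 (2009) 318--331.

\bibitem{Zhang} A. Y. Zhang, Fundamental limits of spectral clustering in stochastic block models, IEEE Trans. Inform. Theory 70 (2024).

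\bibitem{Zhou} Z. Zhou, Rate-optimal spectral likelihood-ratio clustering in stochastic block models, arXiv:2610.40531.

\end{thebibliography}

\end{document}
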